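# The Tucker 2 model is hard to approximate with two frontal planes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Unless P = NP, there is an $\alpha>0$ such that no polynomial time method fits the Tucker 2 model to within a fraction $\alpha$ of the total sum of squares. This holds already for two symmetric positive definite frontal planes, when the number of components is half their order. In the other direction, for $n$ planes, $O(n)$ exact eigendecompositions reduce the worst case loss factor of TUCKALS2 from $2$ to $2-1/(1400(n+2))$.

## INTRODUCTION

This paper investigates how far the TUCKALS2 algorithm of Kroonenberg and de Leeuw (1977) can be improved. These authors prove that a best approximate factorisation always exists, but their convergence results concern stationary points only. For one frontal plane the singular value decomposition gives the global optimum. One might hope that a small number of planes can still be handled to any prescribed accuracy.

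We show that this fails at two planes, unless P = NP. There is an absolute constant $\alpha>0$ for which it is NP-hard to come within a factor $1+\alpha$ of the smallest loss, or within a factor $1-\alpha$ of the largest fit. The planes can be taken symmetric, positive definite and sparse, and one of them diagonal. The constant $\alpha$ is very small, and the number of components grows with the order of the planes.

Chapter one fixes the notation and quotes the two theorems on which the proof rests.

Chapter two states the approximation problem and reviews what is known about it.

Chapter three translates the cuts of a graph into a problem about eleven reflections.

Chapter four stores that problem in two frontal planes and proves the lower bound.

Chapter five shows that a limited improvement of TUCKALS2 is possible for every fixed number of planes.

The appendix extends the lower bound to a single asymmetric plane with equal component matrices.

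## CHAPTER ONE

## Notation and preliminary results

### 1.1. Matrices

Matrices are real unless stated otherwise, and a prime denotes transposition. $K^{l\times s}$ is the class of columnwise orthonormal $l\times s$ matrices. We write $\langle X,Y\rangle$ for the trace inner product, $\|X\|$ for the Euclidean norm, $\|X\|_2$ for the spectral norm, and $[X,Y]=XY-YX$.

A *reflection* is a symmetric matrix $R$ with $R^2=I$. In chapter three we also admit complex reflections, which are Hermitian. For Hermitian $U$, the reflection $\operatorname{sgn}U$ is obtained by replacing the negative eigenvalues by $-1$ and the others by $1$. It is a real polynomial in $U$.

**Lemma 1.1.** $\|U-\operatorname{sgn}U\|\le\|U-R\|$ for every reflection $R$.

*Proof.* In an eigenbasis of $U$ the diagonal elements of $R$ lie in $[-1,1]$. Hence $\langle U,R\rangle\le\langle U,\operatorname{sgn}U\rangle$. All reflections of a given order have the same norm. ∎

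### 1.2. Cuts

For a graph with $N$ vertices and $x\in\{-1,1\}^N$, let $\operatorname{cut}(x)$ be the number of edges $uv$ with $x_u\ne x_v$. Let $\mathrm{mc}$ be its maximum.

**Theorem 1.2** (Papadimitriou and Yannakakis, 1991, with Arora et al., 1998; see also Alimonti and Kann, 2000). There are an integer $D$ and a rational $\gamma\in(0,1]$ for which the following is NP-hard. Given a simple graph with $N$ vertices, all of degree at most $D$, and an integer $c$, distinguish $\mathrm{mc}\ge c$ from $\mathrm{mc}\le c-\gamma N$.

### 1.3. Property (T)

The group $SL_3(\mathbb Z)$ is generated by the six matrices $I+e_ie_j'$ with $i\ne j$. Call them $g_1,\dots,g_6$.

**Theorem 1.3** (Kazhdan; see Bekka, de la Harpe and Valette, 2008). There is a constant $\kappa$ such that, in every unitary representation of $SL_3(\mathbb Z)$, each vector $v$ is within distance $\kappa\max_j\|g_jv-v\|$ of the subspace of fixed vectors.

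## CHAPTER TWO

## The Tucker 2 model and the difficulty of its best approximation

### 2.1. The problem

Let $Z=(Z_1,\dots,Z_n)$ consist of $n$ frontal planes of size $l\times m$, and put $\|Z\|^2=\sum_k\|Z_k\|^2$. The model approximates $Z_k$ by $GC_kH'$, with $G\in K^{l\times s}$ and $H\in K^{m\times t}$. As Kroonenberg and de Leeuw show, the best core is $C_k=G'Z_kH$. The *fit* and the *loss* are then

$$p(G,H)=\sum_k\|G'Z_kH\|^2,\qquad \sigma(G,H)=\|Z\|^2-p(G,H).$$

In statements about polynomial time the data are rational, and a solution is given by rational bases of the two column spaces. Its fit can then be computed exactly.

### 2.2. Equal component matrices

For symmetric planes the restriction $G=H$ gives the IDIOSCAL model. Ten Berge, Bekker and Kiers (1994) showed that it costs nothing when the planes are semidefinite. We need this in the following form.

**Lemma 2.1.** If all planes are symmetric positive semidefinite, then $p(G,H)\le\frac12p(G,G)+\frac12p(H,H)$, also when $s\ne t$.

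*Proof.* $\|G'Z_kH\|^2$ is the inner product of $Z_k^{1/2}GG'Z_k^{1/2}$ and $Z_k^{1/2}HH'Z_k^{1/2}$. Their squared norms are $\|G'Z_kG\|^2$ and $\|H'Z_kH\|^2$. ∎

### 2.3. Guarantees for the algorithm

TUCKALS2 starts from the leading eigenvectors of $A=\sum Z_kZ_k'$ and $B=\sum Z_k'Z_k$. By the error bound of De Lathauwer, De Moor and Vandewalle (2000), this start has at most twice the smallest loss. Fahrbach and Ghadiri (2025) show that bounds of this kind are sharp, even after alternating least squares. Their examples concern particular algorithms. Xu (2018) and Li, Wang and Yang (2026) study convergence to stationary points.

### 2.4. Lower bounds for all algorithms

Hillar and Lim (2013) prove that best rank one approximation, which is the case $s=t=1$, is NP-hard. Song, Woodruff and Zhong (2019) give conditional lower bounds on the time needed for low rank tensor approximation. In these results the number of planes grows. With two planes and $s=t=1$, one only has to maximize $\|Z_1\cos\phi+Z_2\sin\phi\|_2$, and a grid of angles does so to any fixed accuracy.

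We know of no earlier hardness result for the Tucker 2 model with a bounded number of planes, even for its exact solution.

Two of our devices come from elsewhere. The first is to force a matrix to be almost scalar by a bounded number of commutators. This is the principle of quantum expanders, which Lubotzky and Zelmanov (2008) and Harrow (2008) obtain from group representations, and which Bookatz et al. (2013) use in a hardness proof. The second is to store many matrices in two symmetric ones, of which one only labels the blocks. This is familiar from classification theory (Kruglyak and Samoilenko, 1980). Here we must show that the *least squares optimum* respects such an encoding, with a relative error that does not grow with the order.

## CHAPTER THREE

## A maximization problem for eleven reflections

### 3.1. Matrices which separate the vertices

Let a graph as in theorem 1.2 be given, with adjacency matrix $\Gamma$. Take the smallest prime $q$ such that $d=q^2+q+1$ satisfies

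$$d\ge8\ln N,\qquad \sqrt d\ge24D^2/\gamma. \tag{3.1}$$

By Bertrand's postulate $d=O(\log N)$. Put $M=Nd$.

The group $SL_3(\mathbb Z)$ maps onto $SL_3(\mathbb F_q)$. It therefore acts doubly transitively on the $d$ points of the projective plane over $\mathbb F_q$. Let $\pi(g)$ be the corresponding permutation matrices.

Choose $N$ sign vectors of length $d$, any two of which differ in at least $d/4$ places. By Hoeffding's inequality each chosen vector excludes at most a fraction $e^{-d/8}\le1/N$ of all sign vectors. A greedy search thus succeeds, in time polynomial in $N$. The diagonal matrices $S_1,\dots,S_N$ formed from these vectors satisfy

$$\|S_u-S_v\|^2\ge d\qquad(u\ne v). \tag{3.2}$$

Define eight orthogonal matrices of order $M$:

$$W_1=I,\qquad W_{1+j}=I_N\otimes\pi(g_j)\quad(j=1,\dots,6),\qquad W_8=S_1\oplus\dots\oplus S_N.$$

For $x\in\{-1,1\}^N$ the reflection $X(x)=\operatorname{diag}(x)\otimes I_d$ commutes with all of them. The next lemma is an approximate converse.

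**Lemma 3.1.** Let $R$ be a real or complex reflection with $\|[R,W_a]\|\le\omega$ for $a=1,\dots,8$. Then for some $x\in\{-1,1\}^N$

$$\|R-X(x)\|\le(2+6\kappa)\,\omega+12\sqrt N.$$

*Proof.* Let $SL_3(\mathbb Z)$ act on the matrices of order $M$ by conjugation with $I_N\otimes\pi(g)$. The projection $R_0$ of $R$ on the fixed matrices is an average of conjugates of $R$. So it is Hermitian with $\|R_0\|_2\le1$. By theorem 1.3, $\|R-R_0\|\le\kappa\omega$.

Let $\Pi$ be the projector on the constant vectors of length $d$. By double transitivity, the matrices commuting with all $\pi(g)$ are spanned by $I$ and $\Pi$. Hence

$$R_0=F\otimes(I-\Pi)+F_1\otimes\Pi,$$

where $F$ and $F_1$ are Hermitian of order $N$ and have spectral norm at most one. As $\Pi$ has rank one, $\|R_0-F\otimes I\|=\|F_1-F\|\le2\sqrt N$. Thus

$$\|R-F\otimes I\|\le\zeta,\qquad\text{where }\zeta=\kappa\omega+2\sqrt N.$$

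Block $(u,v)$ of $[F\otimes I,W_8]$ is $f_{uv}(S_v-S_u)$. Let $F_0$ be the diagonal part of $F$. By (3.2),

$$\|(F-F_0)\otimes I\|\le\|[F\otimes I,W_8]\|\le\omega+2\zeta.$$

It follows that $\|R-F_0\otimes I\|\le\omega+3\zeta$. The matrix $\operatorname{sgn}(F_0\otimes I)$ has the form $X(x)$, and lemma 1.1 gives $\|R-X(x)\|\le2(\omega+3\zeta)$. ∎

### 3.2. The problem and its maximum

Fix a rational $\eta>0$, independent of the graph, such that

$$2\eta^2D^4(9+24\kappa)^2\le\gamma. \tag{3.3}$$

Let $l$ be the power of two with $20M\le l<40M$. Divide the $l$ coordinates into ten groups of size $M$ and an eleventh of size $l-10M$. Define the symmetric matrix $V$ of order $l$ by the blocks

$$V_{a,9}=I,\qquad V_{a,10}=W_a\quad(a=1,\dots,8),\qquad V_{1,2}=\eta\tilde\Gamma,\quad\text{where }\tilde\Gamma=\Gamma\otimes I_d,$$

and their transposes. All other blocks are zero. Every block has spectral norm at most one, since $\|\Gamma\|_2\le D$ and $\eta D\le1$.

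A *block reflection* is a reflection $J=J_1\oplus\dots\oplus J_{11}$ conforming to this division. Put

$$V_J=\tfrac12(V-JVJ),\qquad \Psi(J)=\|V_J\|^2=\tfrac14\|[V,J]\|^2,\qquad \psi(c)=32M+4\eta^2dc.$$

**Theorem 3.2.**

a. Some real block reflection of trace zero has $\Psi(J)=\psi(\mathrm{mc})$.

b. Every real or complex block reflection has $\Psi(J)\le\psi(\mathrm{mc})+2\gamma\eta^2M$.

*Proof.* The blocks $(a,b)$ and $(b,a)$ together contribute $\frac12\|V_{ab}J_b-J_aV_{ab}\|^2$ to $\Psi$. If $V_{ab}$ is orthogonal, this equals $2M-\frac12\|V_{ab}J_b+J_aV_{ab}\|^2$. There are sixteen such pairs, so

$$\Psi(J)=32M-\tfrac12e^2+\tfrac12\eta^2h(J_1,J_2), \tag{3.4}$$

where $e\ge0$ and

$$e^2=\sum_{a=1}^8\left(\|J_a+J_9\|^2+\|J_aW_a+W_aJ_{10}\|^2\right),$$

$$h(J_1,J_2)=\|\tilde\Gamma J_2-J_1\tilde\Gamma\|^2=2\|\tilde\Gamma\|^2-2\operatorname{Tr}J_1\tilde\Gamma J_2\tilde\Gamma.$$

For $X=X(x)$ we have $h(X,X)=d\sum_{u,v}\Gamma_{uv}(x_u-x_v)^2=8d\operatorname{cut}(x)$.

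a. Let $x$ be a maximum cut. Take $J_1=\dots=J_8=X(x)$ and $J_9=J_{10}=-X(x)$. Then $e=0$ and $\Psi=\psi(\mathrm{mc})$. The block $J_{11}$ does not affect $\Psi$. Its order is at least $l/2$, so it can be chosen diagonal in such a way that $J$ has exactly $l/2$ positive eigenvalues.

b. Each norm in the definition of $e$ is at most $e$. Since $W_1=I$, this gives $\|J_9-J_{10}\|\le2e$. The identity

$$[J_9,W_a]=(J_9+J_a)W_a-(J_aW_a+W_aJ_{10})+W_a(J_{10}-J_9)$$

then shows that $\|[J_9,W_a]\|\le4e$. Apply lemma 3.1 to $-J_9$. We obtain an $X=X(x)$ from which both $J_1$ and $J_2$ have distance at most

$$\Delta=(9+24\kappa)e+12\sqrt N.$$

Replace $J_1$, and then $J_2$, by $X$ in the trace defining $h$. Each replacement changes that trace by at most $D^2\sqrt M\,\Delta$. By (3.4),

$$\Psi(J)\le\psi(\mathrm{mc})+\left(2\eta^2D^2(9+24\kappa)\sqrt M\,e-\tfrac12e^2\right)+24\eta^2D^2M/\sqrt d.$$

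The bracket is at most $2\eta^4D^4(9+24\kappa)^2M$, which is at most $\gamma\eta^2M$ by (3.3). The last term is at most $\gamma\eta^2M$ by (3.1). ∎

## CHAPTER FOUR

## The best approximate factorisation of two frontal planes

### 4.1. From reflections to block reflections

A component matrix $G$ determines the reflection $2GG'-I$, which need not be block diagonal. We first show how to round it. The error must be bounded without assuming that the reflection is nearly block diagonal in the spectral norm.

**Lemma 4.1.** Let $\mathcal A$ be an algebra of real matrices which contains $I$ and is closed under transposition. Let $R$ be a real reflection and $U$ its orthogonal projection on $\mathcal A$. Put $Y=R-U$ and $J=\operatorname{sgn}U\in\mathcal A$. If $T$ is symmetric and orthogonal to $\mathcal A$, then

$$\langle T,R\rangle\le\langle\tfrac12(T-JTJ),Y\rangle+\|T\|_2\|Y\|^2.$$

*Proof.* The matrix $U$ is symmetric, because transposition is an isometry preserving $\mathcal A$. By lemma 1.1,

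$$\|R-J\|^2=\|Y\|^2+\|U-J\|^2\le2\|Y\|^2.$$

From $R^2=J^2=I$ we get $\frac12(R+JRJ)=J-\frac12J(R-J)^2$. Since $J$ commutes with $U$, also $R-JRJ=Y-JYJ$. Therefore

$$R=J+\tfrac12(Y-JYJ)-\tfrac12J(R-J)^2.$$

Take the inner product with $T$. The first term gives zero, and the second gives $\langle\frac12(T-JTJ),Y\rangle$. As $(R-J)^2$ is positive semidefinite, the third gives at most $\frac12\|T\|_2\|R-J\|^2$. ∎

Let $\Lambda$ be the diagonal matrix with value $a$ on the $a$-th group of coordinates. Let $T$ have the blocks $T_{ab}=|a-b|V_{ab}$. The bound on the blocks of $V$ gives

$$\|\Lambda\|_2=11,\qquad\|T\|_2\le55,\qquad\Psi(J)\le\|V\|^2\le10\,l.$$

For $0<\varepsilon\le1/440$ define

$$\Phi(R)=\tfrac12\varepsilon\langle T,R\rangle-\tfrac18\|[\Lambda,R]\|^2.$$

From here on the constants in $O(\cdot)$ are absolute. They do not depend on the graph or on $\varepsilon$.

**Lemma 4.2.**

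a. For every real reflection $R$ there is a real block reflection $J$ with $\Phi(R)\le\frac12\varepsilon^2\Psi(J)+O(\varepsilon^3l)$.

b. For every real block reflection $J$ there is a real reflection $R$ of the same trace with $\Phi(R)=\frac12\varepsilon^2\Psi(J)+O(\varepsilon^3l)$.

*Proof.* a. Apply lemma 4.1 to the algebra of block diagonal matrices. Put

$$y^2=\|[\Lambda,R]\|^2=\sum_{a,b}(a-b)^2\|Y_{ab}\|^2\ge\|Y\|^2.$$

The blocks of $\frac12(T-JTJ)$ are $|a-b|(V_J)_{ab}$. By the Cauchy–Schwarz inequality its inner product with $Y$ is at most $y\sqrt{\Psi(J)}$. Hence

$$\Phi(R)\le\tfrac12\varepsilon y\sqrt{\Psi(J)}-\tfrac18(1-220\varepsilon)y^2\le\frac{\varepsilon^2\Psi(J)}{2(1-220\varepsilon)}.$$

The claim follows from $\Psi(J)\le10\,l$.

b. Let $Y$ have the blocks $2(V_J)_{ab}/|a-b|$ for $a\ne b$, and zero diagonal blocks. Then $Y$ is symmetric, $JYJ=-Y$, and $\|Y\|_2\le20$. The matrix $JY$ is skew-symmetric. Thus

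$$R=\exp(-\tfrac12\varepsilon JY)\,J\exp(\tfrac12\varepsilon JY)$$

is a reflection with the trace of $J$. Expanding the exponentials gives $\|R-J-\varepsilon Y\|_2=O(\varepsilon^2)$. Furthermore

$$\langle T,J\rangle=0,\quad[\Lambda,J]=0,\quad\langle T,Y\rangle=2\langle V,V_J\rangle=2\Psi(J),\quad\|[\Lambda,Y]\|^2=4\Psi(J).$$

Substitution gives $\Phi(R)=\varepsilon^2\Psi(J)-\frac12\varepsilon^2\Psi(J)+O(\varepsilon^3l)$. ∎

### 4.2. The two planes

Define

$$Z_1=I+\tfrac12\varepsilon^4(\varepsilon T-\Lambda^2),\qquad Z_2=\varepsilon^2\Lambda. \tag{4.1}$$

We have $\|Z_1-I\|_2\le88\varepsilon^4$ and $\|Z_2\|_2=11\varepsilon^2$. So both planes are symmetric positive definite, and $\|Z\|^2\le2l$.

**Lemma 4.3.** There is an absolute integer constant $c_0\ge1$ such that the planes (4.1) have the following properties.

a. For some $G\in K^{l\times l/2}$,
$$p(G,G)\ge\tfrac12l+\tfrac12\varepsilon^6\psi(\mathrm{mc})-c_0\varepsilon^7l.$$

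b. For all $s,t$, all $G\in K^{l\times s}$ and all $H\in K^{l\times t}$,
$$p(G,H)\le\tfrac12(s+t)+\tfrac12\varepsilon^6\left(\psi(\mathrm{mc})+2\gamma\eta^2M\right)+c_0\varepsilon^7l.$$

*Proof.* Let $G\in K^{l\times s}$, $P=GG'$ and $R=2P-I$. Then

$$\|PZ_1P\|^2=s+\varepsilon^4\operatorname{Tr}P(\varepsilon T-\Lambda^2)+O(\varepsilon^8l),$$

$$\|PZ_2P\|^2=\varepsilon^4\left(\operatorname{Tr}P\Lambda^2-\tfrac12\|[\Lambda,P]\|^2\right).$$

The terms $\operatorname{Tr}P\Lambda^2$ cancel in the sum. Also $[\Lambda,P]=\frac12[\Lambda,R]$, and $\operatorname{Tr}PT=\frac12\langle T,R\rangle$ because $\operatorname{Tr}T=0$. Hence

$$p(G,G)=s+\varepsilon^4\Phi(R)+O(\varepsilon^8l). \tag{4.2}$$

A real reflection of trace zero corresponds to $s=l/2$. So part a follows from theorem 3.2a and lemma 4.2b. Part b follows from lemma 4.2a, theorem 3.2b and lemma 2.1. ∎

### 4.3. The lower bound

**Theorem 4.4.** There is an absolute constant $\alpha>0$ for which the following problem is NP-hard. Given are a rational $\tau$ and two rational symmetric positive definite planes of order $l$, where $l$ is a power of two and $Z_2$ is diagonal. One has to distinguish between:

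(i) $p(G,G)\ge\tau$ for some $G\in K^{l\times l/2}$;

(ii) $p(G,H)<\tau-2\alpha\|Z\|^2$ for all columnwise orthonormal $G$ and $H$ with at most $(1+\alpha)l/2$ columns each.

The planes may be required to have a bounded number of nonzero elements per row, all taken from a fixed finite set.

*Proof.* Put $\beta=\gamma\eta^2/20$. Fix a rational $\varepsilon>0$ with $\varepsilon\le1/440$ and $\varepsilon\le\beta/(8c_0)$, and put $\alpha=\varepsilon^6\beta/20$. From an instance of theorem 1.2 construct the planes (4.1) and

$$\tau=\tfrac12l+\tfrac12\varepsilon^6\psi(c)-c_0\varepsilon^7l.$$

This takes polynomial time, and the planes have the stated form.

If $\mathrm{mc}\ge c$, lemma 4.3a gives (i).

If $\mathrm{mc}\le c-\gamma N$, then, since $l<40M$,

$$\psi(\mathrm{mc})+2\gamma\eta^2M\le\psi(c)-2\gamma\eta^2M\le\psi(c)-\beta l.$$

Lemma 4.3b now gives

$$p(G,H)\le\tau+\tfrac12\alpha l-\tfrac12\varepsilon^6\beta l+2c_0\varepsilon^7l\le\tau+\tfrac12\alpha l-5\alpha l.$$

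As $\|Z\|^2\le2l$, (ii) follows. ∎

**Corollary 4.5.** Suppose P ≠ NP, and fix $n\ge2$. No polynomial time algorithm finds, for all data of $n$ symmetric positive definite planes and $s=t=l/2$, a solution whose fit is within $\alpha\|Z\|^2$ of the largest fit. In particular, none guarantees at most $1+\alpha$ times the smallest loss, or at least $1-\alpha$ times the largest fit. This remains true if the algorithm may use up to $(1+\alpha)l/2$ components in each mode.

*Proof.* Let $n=2$. Such a solution has fit at least $\tau-\alpha\|Z\|^2$ in case (i), which is impossible in case (ii). The optimal fit and loss are both at most $\|Z\|^2$, so either relative guarantee implies the additive one.

For $n>2$, repeatedly replace a plane $Z_k$ by the two planes $\frac35Z_k$ and $\frac45Z_k$. This changes neither $p$ nor $\|Z\|$. ∎

### 4.4. Related models

**Corollary 4.6.** In each of the following problems over the reals, there is a positive constant such that it is NP-hard to come within that fraction of the total sum of squares of the smallest loss.

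a. IDIOSCAL for two positive definite matrices of order $l$, with $l/2$ components.

b. The general Tucker model for $l\times l\times2$ data, with $(l/2,l/2,2)$ components.

c. The Tucker 2 model with $s=t=l/2$, for two symmetric planes within any fixed positive spectral distance of the identity. Here the constant depends on that distance.

d. Approximation of a fully listed $2\times2\times\dots\times2$ array of order $2k+1$ by a tensor train (Oseledets, 2011) with all ranks at most $2^{k-1}$.

*Proof.* In case (i) of theorem 4.4 we have $G=H$, which gives a. In b the third mode is not reduced, so the problem is the same.

For c take the planes $Z_1+Z_2$ and $Z_1-Z_2$. This doubles $p$ and $\|Z\|^2$. Both planes are within $12\varepsilon^2$ of $I$, and $\varepsilon$ may be fixed arbitrarily small.

For d let $l=2^k$. Order the indices as the $k$ binary digits of the row, the number of the plane, and the $k$ binary digits of the column. The tensor train ranks are the ranks of the unfoldings after $1,\dots,2k$ indices. All but the two middle unfoldings have at most $2^{k-1}$ rows or columns. The rank bounds on the middle two say precisely that the planes have the form $GC_1H'$, $GC_2H'$ with $s=t=l/2$. ∎

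Part c may be compared with the Hilbert matrix example of Kroonenberg and de Leeuw. There the two planes are equal, and one eigendecomposition solves the problem.

## CHAPTER FIVE

## Improving the initialization of TUCKALS2

In this chapter eigendecompositions and singular value decompositions are taken to be exact.

### 5.1. An example with two planes

The following example is in the spirit of Fahrbach and Ghadiri (2025). Let $s=t=2$, $\xi>1$, and

$$Z_1=\operatorname{diag}(2,0,\xi),\qquad Z_2=e_1e_2'+e_2e_1'.$$

Then $A=B=\operatorname{diag}(5,1,\xi^2)$, so both initial component spaces are spanned by $e_1$ and $e_3$. Both substeps of TUCKALS2 use the matrix $\operatorname{diag}(4,1,\xi^2)$. The start is therefore a fixed point, with loss $2$. The span of $e_1$ and $e_2$ has loss $\xi^2$. Letting $\xi$ tend to one, we see that the worst case factor of TUCKALS2 is $2$ already for two planes.

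### 5.2. A better start

We work with the projectors $X=I-GG'$ and $Y=I-HH'$, of ranks $l-s$ and $m-t$. Then

$$\sigma=\operatorname{Tr}XA+\operatorname{Tr}YB-w(X,Y),\qquad w(X,Y)=\sum_k\operatorname{Tr}XZ_kYZ_k'. \tag{5.1}$$

The function $w$ is bilinear. On positive semidefinite arguments it is nonnegative and monotone.

Let $L_A$ be the sum of the $l-s$ smallest eigenvalues of $A$, and let $\lambda$ be the largest of these. Define $L_B$ in the same way from $B$, and put $L=L_A+L_B$. The usual start has loss at most $L$. Every solution has loss at least $\operatorname{Tr}XA\ge L_A$, and at least $\operatorname{Tr}YB\ge L_B$. The usual start is thus optimal if $L_A$ or $L_B$ vanishes, and we assume that neither does.

Put $\nu=n+2$ and $\theta=1/(80\nu)$. Let $\Pi_1,\Pi_2,\Pi_3$ be the spectral projectors of $A$ for the eigenvalues below, in, and above the interval $[(1-\theta)\lambda,(1+\theta)\lambda]$. Define $\Xi_1,\Xi_2,\Xi_3$ correspondingly for $B$. Put

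$$a=l-s-\operatorname{Tr}\Pi_1,\qquad b=m-t-\operatorname{Tr}\Xi_1.$$

Call a pair of projectors of ranks $l-s$ and $m-t$ *admissible* if $\Pi_1\le X\le\Pi_1+\Pi_2$ and $\Xi_1\le Y\le\Xi_1+\Xi_2$. By (5.1), such a pair has

$$\sigma\le\frac{1+\theta}{1-\theta}\,L-w(X,Y). \tag{5.2}$$

We compute $\nu$ admissible pairs, completing any unspecified part arbitrarily:

- one in which $X$ maximizes $w(X,\Xi_1)$;
- one in which $Y$ maximizes $w(\Pi_1,Y)$;
- for each $k$, one whose ranges contain the leading $\min(a,b)$ left and right singular vectors of $\Pi_2Z_k\Xi_2$, taken within the ranges of $\Pi_2$ and $\Xi_2$.

Each pair requires one eigenproblem.

**Theorem 5.1.** For all data with $n$ planes and all $s,t$, the best of these pairs and the usual start has at most

$$2-\frac1{1400(n+2)}$$

times the smallest loss.

*Proof.* Let $(X,Y)$ be optimal, and scale the data so that its loss is one. Put

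$$e_A=\operatorname{Tr}XA-L_A,\qquad e_B=\operatorname{Tr}YB-L_B,\qquad\delta=2-L.$$

Then $0\le e_A+e_B\le\delta$. By (5.1), $w(X,Y)\ge1-\delta$. If $\delta\ge1/(1400\nu)$ the usual start suffices, so suppose that $\delta$ is smaller.

Let $X_i=\Pi_iX\Pi_i$ and $r=\operatorname{Tr}(\Pi_1-X_1)$. With $X_0$ the projector of the usual start, we have $e_A=\operatorname{Tr}(X-X_0)(A-\lambda I)$. In an eigenbasis of $A$ that diagonalizes $X_0$, all terms of this trace are nonnegative. Hence

$$e_A\ge\theta\lambda r+\frac{\theta}{1+\theta}\operatorname{Tr}X_3A.$$

Since $\operatorname{Tr}X_2\le a+r$, we can split $X_2$ into two nonnegative multiples of itself, $\dot X$ and $\ddot X$, with traces at most $a$ and $r$. Put $\bar X=\Pi_1+\dot X\le I$ and $\tilde X=\ddot X+X_3$. Then

$$X\le3(X_1+X_2+X_3)\le3(\bar X+\tilde X),\qquad\operatorname{Tr}\tilde XA\le\frac{1+\theta}{\theta}\,e_A.$$

The first inequality is Cauchy–Schwarz applied to $X^{1/2}v=\sum_iX^{1/2}\Pi_iv$. Treat $Y$ in the same way. By monotonicity of $w$,

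$$1-\delta\le w(X,Y)\le3w(\bar X,Y)+3\operatorname{Tr}\tilde XA\le9w(\bar X,\bar Y)+9\,\frac{1+\theta}{\theta}\,\delta. \tag{5.3}$$

Let $w_0$ be the largest value of $w$ among the $\nu$ computed pairs. We have

$$w(\bar X,\bar Y)\le w(\bar X,\Xi_1)+w(\Pi_1,\bar Y)+\sum_k\operatorname{Tr}\dot XZ_k\dot YZ_k'.$$

Now $0\le\dot X\le\Pi_2$ with $\operatorname{Tr}\dot X\le a$, and $0\le\dot Y\le\Xi_2$ with $\operatorname{Tr}\dot Y\le b$. By Ky Fan's maximum principle, each of the first two terms is at most $w_0$. By the same principle, the $k$-th term of the sum is at most the sum of the $\min(a,b)$ largest squared singular values of $\Pi_2Z_k\Xi_2$. This is also at most $w_0$.

Thus $w(\bar X,\bar Y)\le\nu w_0$. By (5.2) and (5.3), some computed pair has

$$\sigma\le2+\frac{4\theta}{1-\theta}-\frac{1-\delta}{9\nu}+80(1+\theta)\delta\le2-\frac{0.06}{\nu}+81\delta\le2-\frac{3}{1400\nu}.\qquad∎$$

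The TUCKALS2 iterations do not increase the loss, so the bound also holds when they are run from this start.

In summary, the worst case ratio of the attained loss to the smallest loss behaves as follows:

1. for one plane the ratio $1$ is attainable;
2. for every $n\ge2$, TUCKALS2 with its usual start has ratio $2$, and a different start gives at most $2-1/(1400(n+2))$;
3. for every $n\ge2$, with the numbers of components part of the input, no polynomial time method attains $1+\alpha$ unless P = NP.

We have not determined the best attainable ratio between these bounds.

## APPENDIX

## One asymmetric plane with equal component matrices

The DEDICOM model (Harshman et al., 1982) approximates a single square matrix $Z^\circ$ by $GCG'$. Its fit is $f(G)=\|G'Z^\circ G\|^2$. For symmetric $Z^\circ$ this is an eigenproblem.

**Theorem A.1.** There is an absolute constant $\alpha^\circ>0$ such that it is NP-hard, given a rational matrix $Z^\circ$ of order $2l$, to maximize $f$ over $K^{2l\times l}$ to within $\alpha^\circ\|Z^\circ\|^2$.

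*Proof.* Let $\Theta=\begin{pmatrix}0&-1\\1&0\end{pmatrix}$. With the planes (4.1), put $Z^\circ=Z_1\otimes I_2+Z_2\otimes\Theta$. The first term is symmetric and the second skew-symmetric, so their contributions to $f$ add. In particular

$$\|Z^\circ\|^2=2\|Z\|^2,\qquad f(G\otimes I_2)=2p(G,G).$$

Thus twice the lower bound of lemma 4.3a is attained.

For arbitrary $G\in K^{2l\times l}$ put $R=2GG'-I$ and $y=\|[\Lambda\otimes\Theta,R]\|$. The computation leading to (4.2) also holds for a skew-symmetric second plane, and gives

$$f(G)=l+\varepsilon^4\left(\tfrac12\varepsilon\langle T\otimes I_2,R\rangle-\tfrac18y^2\right)+O(\varepsilon^8l).$$

Write $R=R^++R^-$, where $R^+$ commutes and $R^-$ anticommutes with $I_l\otimes\Theta$. Then

$$y^2=\sum_{a,b}\left((a-b)^2\|R^+_{ab}\|^2+(a+b)^2\|R^-_{ab}\|^2\right).$$

Apply lemma 4.1 to the algebra of block diagonal matrices commuting with $I_l\otimes\Theta$. For the resulting $Y$, the number $y^2$ is at least $\|Y\|^2$ and at least $\sum(a-b)^2\|Y_{ab}\|^2$. These are the only properties of $y$ used in lemma 4.2a.

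The resulting $J$ is the real form of a complex block reflection $J^c$, and $\|(V\otimes I_2)_J\|^2=2\Psi(J^c)$. The complex case of theorem 3.2b therefore gives

$$f(G)\le l+\varepsilon^6\left(\psi(\mathrm{mc})+2\gamma\eta^2M\right)+O(\varepsilon^7l).$$

After enlarging $c_0$ if necessary, both bounds are twice those of lemma 4.3 with $s=t=l/2$. The proof of theorem 4.4 now applies. ∎
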